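# Optimal Preemption Matrices in the Multi-Source Bufferless Queue: Rankings for Peak Age with Hyperexponential Service, Cycles and NP-Hardness for Mean Age

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bufferless status update system of Doğan and Akar, $N$ Poisson sources share one server, and an arrival from source $m$ preempts a packet of source $n$ with probability $P_{nm}$. We ask whether the best such matrix must contain a ranking, in which every source always preempts itself and all sources below it. The answer depends on the metric.

For the weighted mean Peak Age of Information (PAoI) with hyperexponential service times, it must. Allowing heterogeneous sources, packet errors and retransmissions, we reduce the optimization over all $N^2$ probabilities to a convex program. Every local optimum is global, and the optimal matrices are exactly those that obey a two-index threshold rule.

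For the weighted mean Age of Information (AoI), it need not, even with a common exponential service time and no retransmissions. With suitable weights and source-dependent error probabilities, rock–paper–scissors is the unique optimum of a three-source system, and the $N$-source problem is NP-hard. In this exponential setting, a PAoI-optimal matrix still comes within an additive logarithmic term of the optimal AoI.

## 1 Introduction

The AoI of a source is the time since the newest of its delivered packets was generated [1]. The PAoI is the value of the AoI just before a delivery [2]. When several sources share a server with no waiting room, both metrics depend on which packets may displace which others. Doğan and Akar [3] described this choice by a matrix and computed the AoI and PAoI distributions for any given matrix. This paper concerns the choice of the matrix.

We consider the following system from [3].

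- Source $n\in\{1,\dots,N\}$ generates packets as a Poisson process of rate $\lambda_n>0$, and $\lambda=\sum_n\lambda_n$. An idle server admits every arrival.
- An arrival from source $m$ that finds a source-$n$ packet in service replaces it with probability $P_{nm}$. Otherwise the arrival is lost.
- A source-$n$ transmission has a phase-type (PH) duration and fails with probability $e_n<1$. A failed packet is retransmitted with probability $\rho_n$ and discarded otherwise.

All arrival processes, durations and random choices are independent. Let $\Delta_n(P)$ and $\Phi_n(P)$ be the steady-state mean AoI and mean PAoI of source $n$. Given weights $w_n>0$, we minimize

$$C_\Delta(P)=\sum_n w_n\Delta_n(P)\qquad\text{or}\qquad C_\Phi(P)=\sum_n w_n\Phi_n(P)\tag{1}$$

over $P\in[0,1]^{N\times N}$.

Call $P$ *ranked* if the sources can be ordered so that $P_{nm}=1$ whenever $m=n$ or $m$ is above $n$. The other entries are unrestricted. Global preemption and strict priority with self-preemption are both ranked. So is every optimum for exponential service in the two-source search of [3, Table 3]. A matrix can, however, also be non-transitive, as in rock–paper–scissors. It is natural to ask whether this freedom is ever useful.

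Our contributions are as follows.

- For hyperexponential service times, we reduce the PAoI problem exactly to a convex program, for every $N$, and characterize its optima. They are all ranked (Theorem 1). Moreover, any matrix is matched or improved by a ranked one in the mean PAoI of all sources at once (Corollary 1).
- For a common exponential service time without retransmissions, we show that a cyclic matrix can be the unique AoI optimum (Theorem 2) and that minimizing $C_\Delta$ is NP-hard (Theorem 3). Both constructions use source-dependent error probabilities close to one. An error-free example shows that ranked matrices can be suboptimal there too.
- In the same exponential setting, we bound the AoI lost by using a PAoI-optimal matrix (Theorem 4). For equal weights, the relative loss is at most $2(1+\ln N)/N$.

Section 2 reviews related work and Section 3 gives preliminaries. Section 4 contains the model and the theorems. Section 5 presents numerical examples, and Section 6 concludes.

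## 2 Related Work

### 2.1 Single-source Queueing Models

The $M/G/1/1$ queue with a fixed preemption probability is analyzed in [4]. Probabilistic and threshold preemption are tuned by line search in [5], and optimal state-dependent preemption is studied in [6]. With one source, the question of an order among sources does not arise.

### 2.2 Multi-source Queueing Models

Mean ages are known for global preemption [7, 8], self-preemption with errors [9], and strict priorities [10]. Probabilistic self-preemption with general service times is treated in [11]. The reference [12] lets the self-preemption probability depend on the elapsed service time and tunes two-source systems numerically. Neither of these last two models allows preemption across sources. In [13], the PAoI of a multi-class queue is optimized by quasiconvex programming, with the arrival rates as variables.

Two works are closest to ours. The reference [3] optimizes the matrix for two sources by a grid search. Erbayat et al. [14] consider correlated sources with a common exponential service time, where the preemption probability depends only on the arriving source. They minimize the sum AoI by branch and bound and leave pair-dependent probabilities for future work. They note that general sum-of-ratios problems are NP-hard, but do not prove hardness of an age problem. We know of no earlier characterization of optimal preemption matrices for general $N$.

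Replacing probabilities by flows is a standard device in Markov decision theory [15], and is used for randomized replacement rules in [16]. Here the flows also change the completion rates and the ages of delivered packets, so the resulting problem is nonlinear and its convexity has to be proved.

## 3 Preliminaries

We drop the source index in this section. Primes denote derivatives.

### 3.1 Service with Errors and Preemption

Let $G$ be the Laplace–Stieltjes transform of one transmission time. A packet that is never preempted holds the server for a time with transform

$$L=\frac{(1-e\rho)G}{1-e\rho G}.$$

We call the end of this time a *completion*. A completion is a delivery with probability $q=(1-e)/(1-e\rho)$, independently of the holding time.

A packet exposed to preemption at rate $r$ completes with probability $L(r)$, and stays in service for a mean time $(1-L(r))/r$. Define

$$\xi(r)=\frac1{L(r)},\qquad T(r)=\frac{\xi(r)-1}{r},\qquad D(r)=\frac{\xi'(r)}{\xi(r)},\tag{2}$$

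with $T(0)=\xi'(0)$. Thus $\xi$ is the number of admissions per completion, and $D$ is the mean system time of a delivered packet. The function $T$ is the server time per completion, familiar from Poisson restart [17]. Since $\xi$ is strictly increasing, we may write $T(r)=\tilde T(\xi(r))$ and $D(r)=\tilde D(\xi(r))$.

### 3.2 Hyperexponential Distributions

A hyperexponential distribution has $G(r)=\sum_{j=1}^{\ell}\sigma_j\mu_j/(r+\mu_j)$, with distinct rates $\mu_j>0$ and probabilities $\sigma_j>0$. The case $\ell=1$ is the exponential distribution. The interlacing argument below is classical; compare [18].

**Lemma 1.** *For a hyperexponential transmission time, $\tilde T$ is nonincreasing and convex, and $\tilde D'<0$. Moreover, for $r>0$ and $x=\xi(r)$,*

$$r\,\tilde D'(x)^2\le 2\tilde D''(x).\tag{3}$$

*Proof.* On the real line, $G'<0$ away from the poles. Hence the $\ell-1$ zeros $-z_i$ of $G$ are simple, with one between each two consecutive poles. Since $T=(1/G-1)/((1-e\rho)r)$, partial fractions give

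$$T(r)=t_0+\sum_{i=1}^{\ell-1}\frac{t_i}{r+z_i},\qquad \xi'(r)=t_0+\sum_{i=1}^{\ell-1}\frac{t_iz_i}{(r+z_i)^2}.$$

Here $t_0=T(\infty)>0$, and $t_i>0$ because it has the sign of $-1/(z_iG'(-z_i))$.

If $\ell=1$, then $\tilde T$ is constant. Otherwise $T'<0$, and $\xi'/|T'|$ is the sum of $t_0/|T'|$ and the average of the $z_i$ under the weights $t_i/(r+z_i)^2$. The first term increases with $r$. The derivative of the second is $-2\,\mathrm{Cov}(z,1/(r+z))\ge0$, with the covariance taken under the same weights. So $\tilde T'=T'/\xi'$ is negative and nondecreasing.

The function $\xi$ increases from $-\infty$ to $+\infty$ on each of the $\ell$ intervals cut out by its poles, and $\xi(0)=1$. Its zeros $-m_i$ therefore satisfy $0<m_1<z_1<\dots<z_{\ell-1}<m_\ell$. With $z_\ell=\infty$,

$$D(r)=\sum_{i=1}^{\ell}\Big(\frac1{r+m_i}-\frac1{r+z_i}\Big)=\sum_{i=1}^{\ell}\int_{m_i}^{z_i}\frac{du}{(r+u)^2}.$$

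Put $\kappa=-D'/D$. The integral gives $0<\kappa\le2/r$. It also shows that $D$ is log-convex, so $\kappa'\le0$. From $\xi'=xD$ we obtain $\tilde D'=-\kappa/x$ and $\tilde D''\ge\kappa/x^2$. These imply (3). ∎

## 4 Analytical Model and Optimal Preemption Matrices

### 4.1 Flow Equations

Let $\pi_0$ be the probability that the server is idle, and $\pi_n$ the probability that it serves source $n$. Let $y_n$ and $\theta_n$ be the admission and completion rates of source $n$.

A source-$n$ packet is exposed to preemption at rate $r_n=\sum_m\lambda_mP_{nm}$. Since Poisson arrivals see time averages, source $m$ preempts source $n$ at the long-run rate $f_{nm}=\pi_n\lambda_mP_{nm}$. Counting packets gives

$$\pi_0+\sum_n\pi_n=1,\qquad y_n=\lambda_n\pi_0+\sum_kf_{kn},\qquad y_n=\theta_n+\sum_mf_{nm}.\tag{4}$$

By Section 3.1, $y_n/\theta_n=\xi_n(r_n)$ and

$$\pi_n=H_n(\theta_n,y_n),\qquad H_n(\theta,y):=\theta\,\tilde T_n(y/\theta).\tag{5}$$

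For a given $P$, these equations have only one positive solution. Indeed, if $\xi_n(r)=y_n/\theta_n$, then (2), (4) and (5) give $r\pi_n=y_n-\theta_n=r_n\pi_n$, so $r=r_n$. Then (4) is the balance system of the irreducible Markov chain on $\{0,\dots,N\}$ with rates

$$0\to n:\ \lambda_n,\qquad n\to m:\ \lambda_mP_{nm},\qquad n\to0:\ 1/T_n(r_n).\tag{6}$$

In particular, the solution is smooth in $P$.

A peak age is the system time of a delivered packet plus the following inter-delivery time. Hence

$$\Phi_n=F_n(\theta_n,y_n),\qquad F_n(\theta,y):=\frac1{q_n\theta}+\tilde D_n(y/\theta).\tag{7}$$

### 4.2 Peak Age

Throughout this subsection, every source has a hyperexponential transmission time. When $P_{nn}=1$, the pair $(\theta_n,y_n)$ lies in the convex set

$$\Omega_n=\{(\theta,y):\ 0<\theta\le\lambda_n,\ \ \xi_n(\lambda_n)\le y/\theta\le\xi_n(\lambda)\}.$$

We treat the flows as variables and relax (5) to an inequality:

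$$\begin{aligned}\text{minimize }\ &\sum_nw_nF_n(\theta_n,y_n)\quad\text{over }(\pi,\theta,y,f)\\ \text{subject to }\ &(4),\quad 0\le f_{nm}\le\pi_n\lambda_m,\quad \pi_n\ge H_n(\theta_n,y_n),\quad(\theta_n,y_n)\in\Omega_n.\end{aligned}\tag{8}$$

Next, for any matrix $P$, we attach two indices to each source. The *attack indices* $a_n$ solve

$$y_na_n+\pi_n\sum_m\lambda_m(1-P_{nm})a_m=\frac{w_n}{q_n\theta_n},\qquad n=1,\dots,N.\tag{9}$$

Put $a_0=0$ and $g=\sum_m\lambda_ma_m$. Then (9) is the Poisson equation of the chain (6), with average reward $g$, reward rate $w_n/(q_n\theta_n\pi_n)$ in state $n$, and no reward in state $0$. It therefore has a unique solution.

For real $b$, define

$$\eta_n(b)=\sum_m\lambda_m\big[(1-P_{nm})a_m+P_{nm}b\big],\qquad \psi_n(b)=\frac{w_n\tilde D_n'}{\theta_n}+a_n-b+\eta_n(b)\,\tilde T_n',$$

with the derivatives evaluated at $y_n/\theta_n$. The function $\psi_n$ is affine with slope $-1+r_n\tilde T_n'<0$. Its root $b_n$ is the *defense index* of source $n$.

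Call $P$ *critical* if no direction from $P$ into $[0,1]^{N\times N}$ gives $C_\Phi$ a negative directional derivative. Every local minimizer is critical.

**Theorem 1.** *Suppose that all transmission times are hyperexponential.*

*(a) A matrix minimizes $C_\Phi$ if and only if it is critical, and if and only if its own indices satisfy*

$$P_{nm}=1\ \text{ when }a_m>b_n,\qquad P_{nm}=0\ \text{ when }a_m<b_n.\tag{10}$$

*(b) At every minimizer, $a_n>\max(b_n,0)$ for all $n$. Hence every minimizer is ranked, in the order of its attack indices.*

*(c) The program (8) is convex and its optimal value is $\min_PC_\Phi(P)$. Each of its optimal solutions yields an optimal matrix $P_{nm}=f_{nm}/(\pi_n\lambda_m)$.*

*Proof.* **Step 1: convexity.** The function $H_n$ is the perspective of the convex function $\tilde T_n$, so it is convex. For $F_n$, direct differentiation gives

$$\partial_y^2F_n=\frac{\tilde D_n''}{\theta^2}>0,\qquad \det\nabla^2F_n=\frac1{\theta^4}\Big(\frac{2\tilde D_n''}{q_n\theta}-\tilde D_n'^{\,2}\Big).$$

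On $\Omega_n$ we have $y/\theta=\xi_n(r)$ with $r\ge\lambda_n\ge q_n\theta$. The determinant is therefore nonnegative by (3), and (8) is convex.

**Step 2: an identity.** Fix $P$, and define

$$\Lambda_n(\theta,y;b)=w_nF_n(\theta,y)+a_ny-b(y-\theta)+\eta_n(b)H_n(\theta,y).$$

At $(\theta_n,y_n)$ we have, for every $b$,

$$\partial_y\Lambda_n=\psi_n(b),\qquad \theta_n\partial_\theta\Lambda_n+y_n\partial_y\Lambda_n=0.\tag{11}$$

For the second equation, homogeneity shows that the left side equals $-w_n/(q_n\theta_n)+a_ny_n-b\pi_nr_n+\eta_n(b)\pi_n$. This vanishes by (9).

Now take any point $(\bar\pi,\bar\theta,\bar y,\bar f)$ that satisfies (4), with $\bar y_n\ge\bar\theta_n>0$ and $\bar f_{nm}=\bar\pi_n\lambda_m\bar P_{nm}$. For any numbers $\beta_n$,

$$\sum_n\big[a_n\bar y_n-\beta_n(\bar y_n-\bar\theta_n)\big]=g\bar\pi_0+\sum_{n,m}\bar f_{nm}(a_m-\beta_n).$$

Also, $\eta_n(\beta_n)=g-\sum_m\lambda_mP_{nm}(a_m-\beta_n)$. Combining the two equations gives

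$$\begin{aligned}\sum_nw_nF_n(\bar\theta_n,\bar y_n)={}&\sum_n\Lambda_n(\bar\theta_n,\bar y_n;\beta_n)-g+\sum_n\eta_n(\beta_n)\big[\bar\pi_n-H_n(\bar\theta_n,\bar y_n)\big]\\&+\sum_{n,m}\bar\pi_n\lambda_m(\bar P_{nm}-P_{nm})(\beta_n-a_m).\end{aligned}\tag{12}$$

Take $\beta_n=b_n$, so that $\nabla\Lambda_n=0$ at $(\theta_n,y_n)$ by (11). Apply (12) to the operating point of a matrix $\bar P$, for which (5) holds, and differentiate at $\bar P=P$. This gives

$$\frac{\partial C_\Phi}{\partial P_{nm}}=\pi_n\lambda_m(b_n-a_m).$$

Thus $P$ is critical if and only if (10) holds.

**Step 3: the ranking.** Let $P$ be critical. If $\eta_n(a_n)\ge0$, then $\psi_n(a_n)<0$ by Lemma 1, and so $b_n<a_n$.

Suppose the smallest attack index $a_n$ is nonpositive. By (9),

$$\pi_n\eta_n(a_n)=\frac{w_n}{q_n\theta_n}-\theta_na_n>0.$$

Hence $b_n<a_n\le a_m$ for all $m$, and (10) makes row $n$ all ones. Then (9) reads $y_na_n=w_n/(q_n\theta_n)>0$, a contradiction.

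So all attack indices are positive. Consequently $\eta_n(a_n)\ge0$ and $b_n<a_n$ for every $n$. By (10), $P_{nm}=1$ whenever $a_m\ge a_n$. In particular, $P_{nn}=1$, so the operating point of $P$ is feasible in (8).

**Step 4: global optimality.** Let $P$ be critical, and now take $\beta_n=\max(b_n,\min_ma_m)>0$. The rule (10) still holds with $\beta_n$ in place of $b_n$. Therefore

$$\eta_n(\beta_n)=\sum_m\lambda_m\min(a_m,\beta_n)>0,$$

and $\Lambda_n(\cdot\,;\beta_n)$ is convex on $\Omega_n$.

We claim that $(\theta_n,y_n)$ minimizes this function on $\Omega_n$. If $\beta_n=b_n$, its gradient there is zero. Otherwise, row $n$ is all ones, so $y_n/\theta_n=\xi_n(\lambda)$, and $\psi_n(\beta_n)<0$. By (11), the derivative toward any $(\bar\theta,\bar y)\in\Omega_n$ is then $\psi_n(\beta_n)(\bar y-\xi_n(\lambda)\bar\theta)\ge0$. This proves the claim.

At any feasible point of (8), we have $\bar\pi_n>0$, so $\bar P_{nm}=\bar f_{nm}/(\bar\pi_n\lambda_m)$ is defined and lies in $[0,1]$. The last two sums in (12) are nonnegative. The objective is thus at least

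$$\sum_n\Lambda_n(\theta_n,y_n;\beta_n)-g=C_\Phi(P).$$

So every critical matrix has cost equal to the optimal value of (8). A global minimizer of $C_\Phi$ exists and is critical, which proves (a), (b) and the statement about the value in (c).

Finally, since $\eta_n(\beta_n)>0$, an optimal solution of (8) must satisfy (5). It also has $\lambda\bar\pi_0=\sum_n\bar\theta_n>0$ by (4). By Section 4.1, it is the operating point of $\bar P$. ∎

**Corollary 1.** *Suppose that all transmission times are hyperexponential. Let $z$ be any convex combination of vectors $\Phi(P)=(\Phi_1(P),\dots,\Phi_N(P))$. Then some ranked matrix $P^\circ$ has $\Phi_n(P^\circ)\le z_n$ for all $n$.*

*Proof.* Let $\Psi(u)=\sum_n\exp(k(u_n-z_n))$, and let $P^k$ minimize $\Psi(\Phi(P))$. Then $P^k$ is critical for the positive weights $w=\nabla\Psi(\Phi(P^k))$. By Theorem 1, it is ranked and $w\cdot\Phi(P^k)\le w\cdot z$. Convexity of $\Psi$ gives $\Psi(\Phi(P^k))\le\Psi(z)=N$. Hence $\Phi_n(P^k)\le z_n+(\ln N)/k$. The ranked matrices form a compact set, so we may take a limit point as $k\to\infty$. ∎

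**Remark.** By Corollary 1, the set of mean PAoI targets that can be met is convex. Ranked matrices also suffice for any cost that is nondecreasing in the $\Phi_n$, such as $\max_n\Phi_n$.

**Remark.** Some assumption on the service times is necessary. Take one error-free source with a unit-mean Erlang service time of order $k\ge3$. Then

$$\Phi=\frac1\lambda+\frac{(1+r/k)^k-1}{r}+\frac1{1+r/k}.$$

This function of $r$ is strictly convex, with slope $(k-3)/(2k)\ge0$ at zero. The unique optimum is $P_{11}=0$, which is not ranked.

### 4.3 Mean Age

We now consider the *unit exponential system*. All transmission times are exponential with mean one, and there are no retransmissions, so $q_n=1-e_n$. Here $\theta_n=\pi_n$ and $y_n=(1+r_n)\pi_n$. Busy periods are exponential with mean one, whatever the matrix. Hence $\pi_0=1/(1+\lambda)$ and $\sum_{n\ge1}\pi_n=c$, where $c=\lambda/(1+\lambda)$.

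Let $\tau_n$ be the mean elapsed time of the current busy period, given that source $n$ is in service. Consider this elapsed time multiplied by the indicator that $n$ is in service. Balancing its increases and decreases gives

$$y_n\tau_n=\pi_n+\sum_kf_{kn}\tau_k.\tag{13}$$

Summing over $n$ yields $\sum_n\pi_n\tau_n=c$. Define

$$s_n=\tau_n-\frac{\pi_n}{y_n}=\frac{\sum_k\pi_k\tau_kP_{kn}}{\pi_0+\sum_k\pi_kP_{kn}}.\tag{14}$$

This is the mean time into the busy period at which source $n$ is admitted. Note that $0\le s_n\le c/\pi_0=\lambda$.

**Lemma 2.** *In the unit exponential system,*

$$\Delta_n=\Phi_n+c-\tau_n=\frac1{q_n\pi_n}+c-s_n.\tag{15}$$

*Proof.* Completions split time into independent cycles. A cycle length $X$ is the sum of independent exponential times of rates $\lambda$ and $1$, so $E[X^2]/(2E[X])=1/\lambda+c$.

Let $I$ indicate that the cycle ends with a source-$n$ delivery. Completions occur at rate one regardless of the past, so $E[X\mid I=1]=1/\lambda+\tau_n$.

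The inter-delivery time of source $n$ satisfies $Y=X+(1-I)Y_1$, where $Y_1$ is a copy of $Y$ independent of $(X,I)$. Taking two moments gives

$$\frac{E[Y^2]}{2E[Y]}=E[Y]+\frac{E[X^2]}{2E[X]}-E[X\mid I=1]=E[Y]+c-\tau_n.$$

The system time of a delivered packet has mean $D_n=\pi_n/y_n$ and is independent of the next inter-delivery time. Hence $\Delta_n=D_n+E[Y^2]/(2E[Y])$. Since $\Phi_n=D_n+E[Y]$ and $E[Y]=1/(q_n\pi_n)$, the result follows. ∎

Thus, for a fixed throughput, a source gains by entering *late* in a busy period. This effect has no counterpart in (7).

The diagonal of $P$ affects neither $\pi$ nor $\tau$, while $s_n=\tau_n-1/(1+r_n)$ increases strictly with $P_{nn}$. Every minimizer of $C_\Delta$ therefore has a unit diagonal.

The error probabilities do not affect $\pi$, $\tau$ or $s$. We use them to hold $\pi$ near a target $\hat\pi$ with positive entries summing to $c$. For numbers $K$ and $\beta_n$, choose

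$$q_n=\frac{w_n}{(K-\beta_n)\hat\pi_n^2},\tag{16}$$

which is admissible when $K$ is large. Write $\chi=\sum_n(\pi_n-\hat\pi_n)^2/\pi_n$ and $S=\sum_nw_ns_n$. Since $\sum_n\hat\pi_n^2/\pi_n=\chi+c$, (15) gives

$$C_\Delta=C_0+K\chi-S-\sum_n\beta_n\frac{\hat\pi_n^2}{\pi_n},\qquad C_0=c\Big(K+\sum_nw_n\Big).\tag{17}$$

**Theorem 2.** *There are arrival rates, positive weights and error probabilities for a three-source unit exponential system such that the unique minimizer of $C_\Delta$ is*

$$R=\begin{pmatrix}1&1&0\\0&1&1\\1&0&1\end{pmatrix}.$$

*That is, source 2 preempts 1, source 3 preempts 2, and source 1 preempts 3, and none of these preemptions occurs in reverse.*

*Proof.* We consider only matrices with a unit diagonal. Take arrival rates $(1,1,\varepsilon)$, and let $\hat\pi=\pi(R)$. Then

$$\pi_0=\frac1{3+\varepsilon},\quad 2\hat\pi_1=\pi_0+\hat\pi_3,\quad(1+\varepsilon)\hat\pi_2=\pi_0+\hat\pi_1,\quad2\hat\pi_3=\varepsilon(\pi_0+\hat\pi_2).$$

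Hence $\hat\pi_1,\hat\pi_2\le1/2$ and $\hat\pi_3/\varepsilon\le5/12$. The vector $(\pi_0,\hat\pi_1,\hat\pi_2,\hat\pi_3/\varepsilon)$ is smooth in $\varepsilon$ and equals $(\frac13,\frac16,\frac12,\frac5{12})$ at $\varepsilon=0$.

**Step 1: matrices with $\pi=\hat\pi$.** Write the flows of such a matrix as

$$f_{12}=\hat\pi_1-\varepsilon u_1,\quad f_{23}=\varepsilon(\hat\pi_2-u_2),\quad f_{31}=\hat\pi_3-\varepsilon u_3,$$

$$f_{21}=\varepsilon v_1,\quad f_{32}=\varepsilon v_2,\quad f_{13}=\varepsilon v_3.$$

All $u_i$ and $v_i$ are nonnegative. The balance equations force $u_i+v_i$ to have a common value $\gamma$, and $\gamma=0$ only at $R$. Since $v_3\le\hat\pi_1$, the point $(u,v)$ lies in the fixed polytope $U$ defined by these conditions together with $u_2\le\frac12$, $u_3\le\frac5{12}$ and $\gamma\le1$.

After the self-preemption terms are cancelled, (13) becomes

$$\Big(\lambda_n\pi_0+\sum_{k\ne n}f_{kn}\Big)\tau_n=\hat\pi_n+\sum_{k\ne n}f_{kn}\tau_k.$$

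Divide the third equation by $\varepsilon$. At $\varepsilon=0$, the system is triangular and nonsingular throughout $U$. So $\tau$ and $s$ are smooth on $[0,\varepsilon_0]\times U$ for some $\varepsilon_0>0$.

At $\varepsilon=0$, put $A=\frac56+v_3-u_2\in[\frac13,\frac{11}6]$. We obtain $\tau_1=\frac12$, $\tau_2=\frac76$ and

$$\tau_3=\frac65+\frac{u_2/30-7v_3/10}{A}\le\frac65+\frac{u_2}{10},\qquad s_3=\frac7{10}-\frac{7u_2/15+v_3/5}{A}\le\frac7{10}-\frac{u_2+v_3}{10}.$$

**Step 2: choice of weights.** The first equation of the system gives

$$s_1=\frac{\hat\pi_1+f_{21}(\tau_2-\tau_1)+f_{31}(\tau_3-\tau_1)}{\pi_0}-\frac{\hat\pi_1}{\pi_0+\hat\pi_1+f_{21}+f_{31}}.$$

At $\varepsilon=0$ this does not depend on $(u,v)$. So $(s_1-s_1(R))/\varepsilon$ is also smooth. Its value at $\varepsilon=0$ is

$$\frac83v_1-\frac{83}{30}u_3+3\Big(\frac5{12}-u_3\Big)\Big(\tau_3-\frac65\Big)\ \le\ \frac83v_3+\frac{u_2}8-\frac{u_3}{10},$$

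where we used $v_1\le u_3+v_3$. Consequently,

$$J=s_3-s_3(R)+\frac{s_1-s_1(R)}{100\,\varepsilon}$$

satisfies $J\le-\gamma/1000$ at $\varepsilon=0$. Since $J$ is smooth and vanishes whenever $\gamma=0$, it differs from its value at $\varepsilon=0$ by $O(\varepsilon\gamma)$.

Fix $\varepsilon>0$ so small that $J\le-\gamma/2000$. Set $w_1=1/(100\varepsilon)$ and $w_3=1$, and take $w_2>0$ small enough. As $s_2$ is Lipschitz on $U$, we obtain

$$S(P)\le S(R)-\gamma/4000\qquad\text{whenever }\pi(P)=\hat\pi.\tag{18}$$

**Step 3: choice of error probabilities.** The matrix $R$ is a vertex of the cube of off-diagonal entries. Let $\mathcal D$ be the simplex of directions $d$ that point from $R$ into this cube and have $\|d\|_1=1$. Write $\dot\pi(d)$ and $\dot S(d)$ for the directional derivatives at $R$.

The balance equations are linear in $\pi$ and affine in $P$. If $\dot\pi(d)=0$, then $\hat\pi$ solves them along the whole line through $R$ in direction $d$. In that case (18) gives $\dot S(d)<0$.

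The compact convex set $\{(\dot\pi(d),\dot S(d)):d\in\mathcal D\}$ therefore misses the ray $\{0\}\times[0,\infty)$. Separation gives $\beta\in\mathbb R^3$ and $\beta_0\ge0$ with $\beta\cdot\dot\pi(d)-\beta_0\dot S(d)>0$ on $\mathcal D$. By compactness we may take $\beta_0>0$, and then rescale to $\beta_0=1$.

Use this $\beta$ in (16), and put $V=-S-\sum_n\beta_n\hat\pi_n^2/\pi_n$. The function $V$ does not depend on $K$ and has a positive derivative in every direction of $\mathcal D$. So $R$ is its strict minimizer in some open neighborhood.

Outside that neighborhood, the set where $V\le V(R)$ is compact, and $\chi>0$ on it by (18). For large $K$, it follows that $K\chi+V>V(R)$ at every $P\ne R$. By (17), $R$ is the unique minimizer of $C_\Delta$. ∎

The same preference for late admission also encodes a combinatorial choice.

**Theorem 3.** *Given a unit exponential system with rational arrival rates, positive weights and source-dependent error probabilities, and given a rational threshold, it is NP-hard to decide whether some matrix has $C_\Delta$ at most that threshold.*

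*Proof.* We reduce from PARTITION, which is NP-complete [19]: given positive integers $h_3,\dots,h_N$ with sum $M$, decide whether some of them sum to $M/2$.

Put $\alpha_k=h_k/M$ and $\varepsilon=\delta/M$, where $\delta>0$ is a sufficiently small absolute rational constant. Below, $k$ ranges over $3,\dots,N$, and all $O(\cdot)$ constants are absolute. Set

$$\lambda_1=\lambda_2=1,\quad\lambda_k=\varepsilon\alpha_k,\qquad w_1=w_2=\varepsilon,\quad w_k=\alpha_k.$$

Then $\pi_0=1/(3+\varepsilon)$. Take the targets

$$\hat\pi_1=\frac{\pi_0}{2+\varepsilon/2},\qquad\hat\pi_k=\frac23\lambda_k,\qquad\hat\pi_2=c-\hat\pi_1-\frac23\varepsilon.$$

Use (16) with $\beta=0$ and $K=\varepsilon^{-4}$. Then $q_1,q_2=O(\varepsilon^5)$ and $q_k=9\varepsilon^2/(4\alpha_k)\le1$. The instance has polynomial size. Also, $C_\Delta=C_0+K\chi-S$ with $0\le S\le4$.

**Estimates.** If $C_\Delta\le C_0$, then $\chi\le4\varepsilon^4$. Consider any matrix with $\chi\le4\varepsilon^4$. It has $|\pi_n-\hat\pi_n|\le2\varepsilon^2$ for all $n$. Thus $\pi_1=\frac16+O(\varepsilon)$, $\pi_2=\frac12+O(\varepsilon)$ and $\sum_k\pi_k=c-\pi_1-\pi_2=O(\varepsilon)$.

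Write $x_k=P_{1k}$ and $x=\sum_k\alpha_kx_k$. The balance equation of source 1 is

$$\pi_1(1+P_{12}+\varepsilon x)=\pi_0+\pi_2P_{21}+\sum_k\pi_kP_{k1}.$$

Substituting $\pi_0=\pi_1(2+\varepsilon/2)+O(\varepsilon^2)$ gives

$$\pi_1(1-P_{12})+\pi_2P_{21}+\sum_k\pi_kP_{k1}=\varepsilon\pi_1\big(x-\tfrac12\big)+O(\varepsilon^2).$$

Every term on the left is nonnegative. Hence

$$x\ge\tfrac12-O(\varepsilon),\qquad P_{12}=1-O(\varepsilon),\qquad P_{21}=O(\varepsilon).\tag{19}$$

By (13), $\pi_k\tau_k\le\pi_k+\lambda_k$, so $\sum_k\pi_k\tau_k=O(\varepsilon)$. For source 1, (13) reads

$$(1+P_{12}+\varepsilon x)\pi_1\tau_1=\pi_1+\pi_2\tau_2P_{21}+\sum_k\pi_k\tau_kP_{k1}.$$

Therefore $\pi_1\tau_1=\frac1{12}+O(\varepsilon)$. Since $\sum_n\pi_n\tau_n=c$, we also have $\pi_2\tau_2=\frac7{12}+O(\varepsilon)$. Now (14) gives

$$s_k=\frac{x_k+7P_{2k}}{4+2x_k+6P_{2k}}+O(\varepsilon).\tag{20}$$

The fraction increases with $P_{2k}$. At $P_{2k}=1$ it equals

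$$\frac7{10}-\frac{x_k}{30}-\frac{x_k(1-x_k)}{30(5+x_k)}.$$

Together with (19), this yields

$$S\le\frac{41}{60}-\frac1{30}\Big|x-\frac12\Big|-\frac1{180}\sum_k\alpha_kx_k(1-x_k)+O(\varepsilon).\tag{21}$$

**No partition exists.** Rounding $x_k$ to the nearest integer moves it by at most $2x_k(1-x_k)$. Every subset sum of the $\alpha_k$ is at distance at least $1/(2M)$ from $1/2$. Hence

$$\Big|x-\frac12\Big|+2\sum_k\alpha_kx_k(1-x_k)\ge\frac1{2M}.$$

By (21), every matrix has either $C_\Delta>C_0$ or

$$C_\Delta\ge C_0-\frac{41}{60}+\frac1{720M}-O(\varepsilon).$$

**A partition exists.** Let $x_k\in\{0,1\}$ describe it. Take a unit diagonal, $P_{12}=P_{2k}=1$, $P_{1k}=x_k$, and

$$P_{k2}=\tfrac32(\pi_0+\hat\pi_2+\hat\pi_1x_k)-1=\tfrac14(1+x_k)+O(\varepsilon)\in[0,1].$$

Set all other entries to zero. Then $(\pi_0,\hat\pi)$ satisfies the balance equations at states $0$, $1$ and every $k$, and hence also at state $2$. So $\chi=0$, and (20) gives $C_\Delta=C_0-\frac{41}{60}+O(\varepsilon)$.

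For small enough $\delta$, the threshold $C_0-\frac{41}{60}+\frac1{1440M}$ separates the two cases. ∎

Although the exact optimum is hard to find, the convex program (8) gives a good substitute.

**Theorem 4.** *In a unit exponential system with $\sum_nw_n=1$, let $C^*=\min_PC_\Delta(P)$, and let $P^\circ$ minimize $C_\Phi$. Then $P^\circ$ is ranked and*

$$C_\Delta(P^\circ)\le C^*+1+\ln(2C^*).$$

*For equal weights, $C_\Delta(P^\circ)/C^*\le1+2(1+\ln N)/N$.*

*Proof.* The ranking follows from Theorem 1. A busy period ends with source $n$ with probability $p=\pi_n/c\ge\pi_n$. Given any event of probability $p$, a unit exponential variable has mean at most $1+\ln(1/p)$, the value attained on its upper tail. Also, $\Delta_n\ge E[Y]/2\ge1/(2\pi_n)$. Thus every matrix satisfies

$$0\le\tau_n\le1+\ln(2\Delta_n).$$

Let $P^*$ minimize $C_\Delta$. By (15) and Jensen's inequality,

$$C_\Delta(P^\circ)\le C_\Phi(P^\circ)+c\le C_\Phi(P^*)+c=C^*+\sum_nw_n\tau_n(P^*)\le C^*+1+\ln(2C^*).$$

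For equal weights, $C^*\ge\frac1{2N}\sum_n1/\pi_n\ge N/2$. The last claim follows because $(1+\ln(2u))/u$ is nonincreasing for $u\ge1/2$. ∎

## 5 Numerical Results

All values in this section come from the formulas above. The proofs do not depend on them.

### 5.1 Validation with Existing Results

Take arrival rates $(1,2,3)$, service rate $4$, error probability $0.04$, no retransmissions and $P$ equal to the identity. After time is rescaled, (15) gives the mean ages $2.70417$, $1.36875$ and $0.91091$. They agree with the entries for load $1.5$ in [3, Table 2].

### 5.2 A Certified PAoI Optimum

Consider an error-free unit exponential system with arrival rates $(1,1,1)$ and weights $(37,19,8)$. Let $P$ be all ones except for $P_{13}=0$. Then $\pi=(\frac13,\frac14,\frac16)$ and $y=(1,1,\frac23)$. Equation (9), together with $b_n=a_n-w_n\pi_n/y_n^2$, gives

$$a=(87,\ 76,\ 72),\qquad b=\big(74\tfrac23,\ 71\tfrac14,\ 69\big).$$

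The only pair with $a_m\le b_n$ is $(n,m)=(1,3)$, and there the inequality is strict. So (10) holds, and $P$ is globally optimal.

| Policy | $C_\Phi$ |
|---|---|
| Optimal matrix | 254.08 |
| Global preemption | 272.00 |
| Self-preemption | 288.00 |
| Strict priority $1>2>3$ with self-preemption | 310.83 |

In the optimum, adjacent sources in the ranking preempt each other. Only the lowest source is barred from preempting the highest.

### 5.3 Failure of Ranking for AoI without Errors

Consider an error-free unit exponential system with two sources of weight one. For any matrix, (14) gives

$$\sum_n\pi_ns_n=c-\sum_n\frac{\pi_n}{1+r_n}\le c^2.$$

In a ranked matrix, the top source has $s_n=c$, so the other has $s_n\le c$. By (15), every ranked matrix has $C_\Delta\ge1/\pi_1+1/\pi_2\ge4/c>4$.

Now take arrival rates $(9900,100)$, a unit diagonal, $P_{12}=0.008$ and $P_{21}=0$. Then $\pi=(5500,4500)/10001$ and $\tau=(5/9,125/81)$. This gives $C_\Delta\approx3.952$, which beats every ranked matrix.

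## 6 Conclusions

The mean PAoI and the mean AoI lead to different design problems in the same queue. With hyperexponential service times, the PAoI problem is convex in flow variables, and every optimal matrix is a ranked threshold matrix. With a common exponential service time and source-dependent errors, the AoI problem can have a cyclic optimum and is NP-hard. The difference arises because AoI rewards admission late in a busy period, and for that system Theorem 4 bounds the resulting gain.

Three questions remain open. We do not know the complexity of the AoI problem without packet errors, or whether it is strongly NP-hard with errors. We also do not know whether the PAoI problem with Erlang service times has an exact convex formulation.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] M. Costa, M. Codreanu, and A. Ephremides, "Age of information with packet management," in *Proc. IEEE ISIT*, 2014.

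[3] O. Doğan and N. Akar, "The multi-source preemptive M/PH/1/1 queue with packet errors: Exact distribution of the age of information and its peak," arXiv:2007.11656, 2020.

[4] M. Moltafet, H. R. Sadjadpour, Z. Rezki, M. Codreanu, and R. D. Yates, "AoI in M/G/1/1 queues with probabilistic preemption," arXiv:2502.00274, 2025.

[5] N. Akar, M. Moltafet, S. Ulukus, M. Codreanu, and R. D. Yates, "Squeezing the most out of preemption for AoI minimization: Single-source case," arXiv:2607.19216, 2026.

[6] A. Li, Y. İnce, and E. Uysal, "Optimal preemption: Guaranteeing information freshness in mean age and beyond," arXiv:2611.26378, 2026.

[7] R. D. Yates and S. K. Kaul, "The age of information: Real-time status updating by multiple sources," *IEEE Trans. Inf. Theory*, vol. 65, no. 3, pp. 1807–1827, 2019.

[8] E. Najm and E. Telatar, "Status updates in a multi-stream M/G/1/1 preemptive queue," in *Proc. IEEE INFOCOM Workshops*, 2018.

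[9] S. Farazi, A. G. Klein, and D. R. Brown, "Average age of information in multi-source self-preemptive status update systems with packet delivery errors," in *Proc. Asilomar Conf. Signals, Systems, and Computers*, 2019.

[10] S. K. Kaul and R. D. Yates, "Age of information: Updates with priority," in *Proc. IEEE ISIT*, 2018.

[11] M. Moltafet, H. R. Sadjadpour, Z. Rezki, M. Codreanu, and R. D. Yates, "Multi-source M/G/1/1 queues with probabilistic preemption," arXiv:2512.03241, 2025.

[12] M. Moltafet, N. Akar, S. Ulukus, M. Codreanu, and R. D. Yates, "Elapsed-service-time-aware preemption for age of information minimization," arXiv:2611.07151, 2026.

[13] L. Huang and E. Modiano, "Optimizing age-of-information in a multi-class queueing system," in *Proc. IEEE ISIT*, 2015.

[14] E. Erbayat, A. Maatouk, P. Zou, and S. Subramaniam, "Age of information optimization with preemption strategies for correlated systems," arXiv:2502.07934, 2025.

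[15] A. S. Manne, "Linear programming and sequential decisions," *Management Science*, vol. 6, no. 3, pp. 259–267, 1960.

[16] S. Alaei, H. Fu, N. Haghpanah, J. Hartline, and A. Malekian, "Bayesian optimal auctions via multi- to single-agent reduction," in *Proc. ACM EC*, 2012.

[17] S. Reuveni, "Optimal stochastic restart renders fluctuations in first passage times universal," *Phys. Rev. Lett.*, vol. 116, 170601, 2016.

[18] F. W. Steutel, "Note on the infinite divisibility of exponential mixtures," *Ann. Math. Statist.*, vol. 38, no. 4, pp. 1303–1305, 1967.

[19] M. R. Garey and D. S. Johnson, *Computers and Intractability*. W. H. Freeman, 1979.
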